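# Minimax D-Efficiency of Dual Active Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reinforcement learning from human feedback (RLHF), a limited labeling budget must be divided among conversations and teachers. Liu, Shi and Sun (2024) showed that selecting both by sequential $D$-optimal design attains the oracle generalized variance as the budget $T$ grows and the problem stays fixed. We determine the finite-sample cost of not knowing the oracle design. For rewards of dimension $d$ and labels of variance at least $1/\kappa$, the minimax loss of $D$-efficiency has order
$$\min\Big\{1,\sqrt{\kappa d/T}\Big\}+\frac{\kappa d^2}{T}\log\Big(1+\frac{T}{\kappa d^2}\Big).$$
Once $\kappa$ exceeds a numerical constant, our upper and lower bounds agree up to absolute constants, including the logarithm. Hence the oracle generalized variance is uniformly attainable if and only if $T\gg\kappa d^3\log(1+d)$. A phased algorithm achieves the minimax rate, and the original selection rule achieves it up to logarithmic factors. We also prove a Berry–Esseen bound with the oracle covariance and a policy guarantee with an explicit budget.

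## 1 Introduction

Reward models for large language models are fitted to pairwise preferences. The value of a label depends on which responses are compared and on who compares them. Liu, Shi and Sun (2024) proposed to make both choices by greedily increasing the determinant of the estimated Fisher information. Their main result (Theorem 2) is that $\sqrt T(\hat\theta_T-\theta_*)$ converges in distribution to $N(0,M_*^{-1})$, where $M_*$ is the information matrix of the oracle $D$-optimal design.

Three questions remain. (i) The limit has no rate and holds for a fixed dimension and candidate pool, whereas reward features have thousands of coordinates. How large must the budget be? (ii) The oracle design depends on the unknown reward. How much efficiency must every method lose while learning it? (iii) The accompanying policy guarantee holds beyond an unspecified threshold. Can that threshold be made explicit?

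### 1.1 Our Contribution

Write $r$ for the rate displayed in the abstract.

- **Methodologically**, we give a phased rule for selecting conversations and teachers. It refits the reward model $O(\log T)$ times. Its analysis rests on a stability inequality that controls the loss of a plug-in design by an average error in the logits rather than the largest one.
- **Theoretically**, we prove that $r$ is the minimax loss of $D$-efficiency. The upper bound involves neither the size of the pool nor a minimum eigenvalue. The standardized estimator is within $C\sqrt{dr}$ of its oracle normal limit, uniformly over convex sets. The selection rule of Liu, Shi and Sun, suitably initialized, loses at most $Cr\log^4T$.

### 1.2 Related Literature

Table 1 compares our results with the closest ones.

*Table 1: Loss of $D$-efficiency when the parameter is unknown.*

| Result | Dimension | Loss | Matching lower bound |
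|---|---|---|---|
| Freise et al. (2021); Liu et al. (2024) | fixed | $o(1)$ | none |
| Theorem 3 (same selection rule) | arbitrary | $O(r\log^4T)$ | up to logarithms |
| Theorem 1 (phased rule) | arbitrary | $O(r)$ | up to constants |

**Sequential Design.** The greedy rule originates with Wynn (1970). Chaudhuri and Mykland (1993) and Freise et al. (2021) proved asymptotic optimality of adaptive designs, and Dette et al. (2013) derived expansions for two-stage designs. Lee and Chen (2026) study Wald inference after active logistic sampling. These works keep the dimension fixed. Fontaine et al. (2021) bound the regret of $A$-optimal design with unknown variances. Asadollahi and Ostrovskii (2027) treat adversarial online $D$-optimal design, in which all regressors are revealed after each round. We know of no earlier minimax rate for the problem studied here.

**Active Logistic Regression.** Chaudhuri et al. (2015) bound the excess likelihood risk of a two-stage method. Jun et al. (2021), Mason et al. (2022) and Zhao and Jun (2026) use experimental design for logistic bandits and preference learning, with objectives other than $D$-efficiency. We take the structure of a warm-up followed by growing phases from this literature.

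**Inference and Offline RL.** Our estimator combines batchwise fits, an idea of Zhang et al. (2020). Our policy uses the pessimistic construction of Zhu et al. (2023).

### 1.3 Paper Organization

Section 2 gives the model, Section 3 the algorithms, and Section 4 the theorems. Section 5 discusses their scope. The Supplementary Materials contain the proofs.

## 2 Problem Setting

We use the model of Liu et al. (2024). Response $a$ to prompt $x$ has reward $\theta_*^\top\phi(x,a)$, where $\phi$ is known and $\theta_*\in\mathbb R^d$ is not. A conversation is represented by $z=\phi(x,a^{(1)})-\phi(x,a^{(0)})$. Each teacher has a known rationality $\beta$, which may depend on the category of the conversation.

A conversation–teacher pair matters only through the *query* $v=\beta z$. Let $\mathcal V$ be the finite pool of queries. A *strategy* chooses $v_1,\dots,v_T\in\mathcal V$ sequentially, with randomization and repetition allowed. Given the past and $v_t$, the label satisfies
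$$y_t\sim\mathrm{Bernoulli}\{\mu(v_t^\top\theta_*)\},\qquad \mu(s)=(1+e^{-s})^{-1}.$$

Write $w_\theta(v)=\dot\mu(v^\top\theta)$, $w=w_{\theta_*}$, $w_t=w(v_t)$ and $\varepsilon_t=y_t-\mu(v_t^\top\theta_*)$. Define
$$|h|_{\mathcal V}=\max_{v\in\mathcal V}|v^\top h|,\qquad \Theta_B=\{\theta:|\theta|_{\mathcal V}\le B\},\qquad \kappa=1/\dot\mu(B).$$
Since $(\log\dot\mu)'(s)=-\tanh(s/2)$, the function $\dot\mu$ is log-concave and
$$|\log w_\theta(v)-\log w_{\theta'}(v)|\le|v^\top(\theta-\theta')|.\tag{1}$$

**Assumption 1.** The pool $\mathcal V$ spans $\mathbb R^d$, and $\theta_*\in\Theta_B$ for a known $B$.

This assumption is in force throughout. It follows from Assumptions 1 and 2 of Liu et al. (2024), with $B=2C_\beta C_\phi C_\theta$ in their notation. Maximum likelihood estimators (MLEs) are computed over $\Theta_{B+1}$. We write $\|h\|_A^2=h^\top Ah$. The letters $c,C$ denote positive absolute constants that may change from line to line.

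## 3 Learning from Human Feedback

### 3.1 D-optimal Design

A design is a probability measure $\xi$ on $\mathcal V$. Its information matrix is $M(\xi,\theta)=\int w_\theta(v)vv^\top d\xi$. Let $\xi_\theta$ maximize $\det M(\xi,\theta)$ and have at most $d^2$ support points (Lemma S1). Put $\xi_*=\xi_{\theta_*}$ and $M_*=M(\xi_*,\theta_*)$. We evaluate a strategy by
$$M_T=\frac1T\sum_{t=1}^Tw_tv_tv_t^\top,\qquad \mathrm{Eff}_T=\Big(\frac{\det M_T}{\det M_*}\Big)^{1/d}\le1.$$
The ratio of its generalized variance to that of the oracle is $\mathrm{GV}_T=\mathrm{Eff}_T^{-d}$.

The following lemma measures the effect of designing for the wrong parameter.

**Lemma 1.** *If $|\theta-\theta_*|_{\mathcal V}\le1$ and $s=d\sqrt\kappa\,\|\theta-\theta_*\|_{M_*}$, then*
$$\operatorname{tr}\{M(\xi_\theta,\theta_*)^{-1}M_*\}\le d+C(s+s^2).$$

When $\|\theta-\theta_*\|_{M_*}^2\asymp d/T$, the lemma bounds the efficiency loss by a multiple of $\sqrt{\kappa d/T}+\kappa d^2/T$. Applying (1) uniformly over the pool would give only $\sqrt{\kappa d^2/T}$.

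### 3.2 Dual Active Reward Learning

To *run* $\xi_\theta$ with $N\ge2d^2$ labels, query each $v$ exactly $\lceil(N-d^2)\xi_\theta(v)\rceil$ times and spend any remaining labels arbitrarily. Fix a sufficiently large absolute constant $C_0$.

**Algorithm 1 (phased selection).** The inputs are $\mathcal V$, $B$ and $T\ge8C_0\kappa d^2$.

1. Set $n=C_0\kappa d^2+\sqrt{\kappa dT}$ and $K=\lfloor\log_2(T/n)\rfloor\ge2$. Phase $k=0,\dots,K$ ends at time $\lfloor2^{k-K}T\rfloor$. Let $n_k$ be its length, and set $\hat\theta_{-1}=0$.
2. In phase $k$, run $\xi_{\hat\theta_{k-1}}$ with $n_k$ labels. Let $\hat\theta_k$ be the MLE from that phase alone.
3. Return $\bar\theta_T=\sum_{k=1}^Kn_k\hat\theta_k/(T-n_0)$.

We also analyze the rule of Liu et al. (2024). They leave the initial sample open, and we specify it as follows.

**Algorithm 2 (sequential selection).** Run the design $\xi_0$, optimal at $\theta=0$, with $t_0=\lceil C_0\kappa d^2\log T\rceil$ labels. For $t\ge t_0$, let $\hat\theta^{(t)}$ be the MLE from all $t$ labels, and choose
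$$v_{t+1}\in\arg\max_{v\in\mathcal V}\det\Big\{\sum_{s\le t}w_{\hat\theta^{(t)}}(v_s)v_sv_s^\top+w_{\hat\theta^{(t)}}(v)vv^\top\Big\}.$$

### 3.3 Pessimistic Policy Learning

For a known prompt distribution $\rho$, put $\bar\phi(\pi)=\mathbb E_{x\sim\rho}\phi(x,\pi(x))$. Let $\pi^*$ maximize $\theta_*^\top\bar\phi(\pi)$ over a class $\Pi$, and define $\mathsf{SubOpt}(\pi)=\theta_*^\top\{\bar\phi(\pi^*)-\bar\phi(\pi)\}$. After Algorithm 1, let $\hat H$ be the sum of $w_{\hat\theta_K}(v_t)v_tv_t^\top$ over phase $K$. Assuming that the maxima are attained, set
$$\hat\pi_T\in\arg\max_{\pi\in\Pi}\big\{\hat\theta_K^\top\bar\phi(\pi)-\gamma\|\bar\phi(\pi)\|_{\hat H^{-1}}\big\},\qquad \gamma^2=40\log(3\cdot5^d/\delta).$$

## 4 Theoretical Analysis

Theorem 1 identifies the minimax rate. Theorem 2 concerns the reward estimator, Theorem 3 the sequential rule, and Theorem 4 the policy. Recall that
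$$r=\min\Big\{1,\sqrt{\frac{\kappa d}T}\Big\}+\frac{\kappa d^2}T\log\Big(1+\frac T{\kappa d^2}\Big).$$

**Theorem 1.**

*(a) If $T\ge8C_0\kappa d^2$, then for every pool and every $\theta_*\in\Theta_B$, Algorithm 1 satisfies*
$$\mathbb E(1-\mathrm{Eff}_T)\le Cr.$$

*(b) For all $d,T\ge1$ and $B\ge10$, there is a finite spanning pool on which every strategy satisfies*
$$\sup_{\theta_*\in\Theta_B}\mathbb P(1-\mathrm{Eff}_T\ge cr)\ge c.$$

If $T<8C_0\kappa d^2$, then $r\ge c$ and every strategy satisfies the bound in (a). The minimax rate is therefore $r$ at every budget. The two terms reflect the two selection problems. The first arises from choosing between two teachers, and the second from choosing conversations for a single teacher.

**Corollary 1.** *Let $d$, $T$ and $B\ge10$ vary along a sequence, and consider convergence in probability, uniformly over pools and parameters. Then $\mathrm{Eff}_T\to1$ is achievable if and only if $T/(\kappa d^2)\to\infty$. Moreover, $\mathrm{GV}_T\to1$ is achievable if and only if $T/\{\kappa d^3\log(1+d)\}\to\infty$.*

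Let $d_{\rm c}(U,U')$ be the supremum of $|\mathbb P(U\in\mathcal C)-\mathbb P(U'\in\mathcal C)|$ over measurable convex sets $\mathcal C$, and let $Z\sim N(0,I_d)$.

**Theorem 2.** *If $T\ge8C_0\kappa d^2$, the output of Algorithm 1 satisfies*
$$d_{\rm c}\big(\sqrt T M_*^{1/2}(\bar\theta_T-\theta_*),\,Z\big)\le C\sqrt{dr}.$$
*There is also an event $G$ with $\mathbb P(G^c)\le Ce^{-c\sqrt{T/(\kappa d)}}$ such that*
$$T\,\mathbb E\big[\|\bar\theta_T-\theta_*\|_{M_*}^2\mathbf 1_G\big]\le d(1+C\sqrt r).$$

For a fixed problem, this gives the limit law of Liu et al. (2024). The approximation remains valid, uniformly over pools, whenever $T\gg\kappa d^3\log(1+d)$. The risk bound reaches the oracle value $d\{1+o(1)\}$ already when $T\gg\kappa d^2$.

**Theorem 3.** *If $T\ge\max\{2,2t_0\}$, Algorithm 2 satisfies $\mathbb E(1-\mathrm{Eff}_T)\le Cr\log^4T$.*

**Theorem 4.** *If $0<\delta<1$ and $T\ge C\kappa d^3/\delta$, then with probability at least $1-\delta$,*
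$$\mathsf{SubOpt}(\hat\pi_T)\le C\sqrt{\frac{d+\log(1/\delta)}T}\,\big\|M_*^{-1/2}\bar\phi(\pi^*)\big\|.$$

Compared with Theorem 3 of Liu et al. (2024), the budget is explicit, $d\log T$ becomes $d$, and the leading constant no longer depends on the norm bounds.

## 5 Conclusion

We have determined, up to absolute constants, the worst-case loss of $D$-efficiency in dual active learning. The lower bound concerns the information determinant, and we do not claim that the normal approximation rate is optimal. Its second term uses a pool of size at least exponential in $d$, so smaller pools may allow a better rate. We also leave open whether the extra logarithms in Theorem 3 are needed.

# Supplementary Materials

Section S.1 proves the results of the main text. Lemmas S1–S3 are in Section S.2.

## S.1 Proofs

Put $f(x)=x-1-\log x$, so that $f(x)\ge\max\{0,x/2-1\}$. Given the query, $\mathbb E|\varepsilon_t|^j\le\mathbb E\varepsilon_t^2=w_t$ for all $j\ge2$.

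### S.1.1 Proof of Lemma 1

Write $h=\theta-\theta_*$, $P=M(\xi_\theta,\theta_*)$, $\hat P=M(\xi_\theta,\theta)$ and $\hat M=M(\xi_*,\theta)$. The quantities $L=\log\det(P^{-1}M_*)$ and $\hat L=\log\det(\hat M^{-1}\hat P)$ are nonnegative.

We use a determinant inequality that goes back to Ball (1989). By the Cauchy–Binet formula, the map $g\mapsto\log\det\int e^{g(v)}w(v)vv^\top d\xi_*$ is a log-sum-exp function and hence convex. By Lemma S1, its gradient at zero is $d$ times the weight vector of $\xi_*$. The same holds with $(w_\theta,\xi_\theta)$ in place of $(w,\xi_*)$. Taking $g=\log(w_\theta/w)$ gives
$$\log\det\hat M\ge\log\det M_*+d\!\int\! g\,d\xi_*,\qquad \log\det P\ge\log\det\hat P-d\!\int\! g\,d\xi_\theta.$$
Add these inequalities and use (1), Cauchy–Schwarz and $w\ge1/\kappa$:
$$R:=L+\hat L\le d\sqrt\kappa\,(\|h\|_P+\|h\|_{M_*}).$$

Let $\nu_i$ and $\hat\nu_i$ be the ordered eigenvalues of $P^{-1}M_*$ and $\hat P^{-1}\hat M$. Lemma S1 gives $\sum1/\nu_i\le d$ and $\sum\hat\nu_i\le d$. Therefore
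$$\sum_if(1/\nu_i)\le L,\qquad\sum_if(\hat\nu_i)\le\hat L.$$
In particular, $P\preceq(2+2R)M_*$. Thus $R\le s(1+\sqrt{2+2R})$, which implies $R\le5s+2s^2$.

By (1) and the min–max principle, $\nu_i\le e^2\hat\nu_i$. If $\nu_i>2e^2$, then $\hat\nu_i>2$ and $f(\nu_i)\le e^2\hat\nu_i\le Cf(\hat\nu_i)$. Otherwise $f(\nu_i)\le Cf(1/\nu_i)$, because $f(x)/f(1/x)$ extends to a bounded continuous function on $(0,2e^2]$. Hence
$$\sum_i\nu_i-d=L+\sum_if(\nu_i)\le CR.\qquad\square$$

### S.1.2 Proof of Theorem 1(a)

The schedule satisfies
$$2^{k-2}n\le n_k\le2^{k+1}n,\quad n_0\le T/4,\quad n_K\ge T/2,\quad n+K\kappa d^2\le CTr.\tag{S1}$$
Let $H_k,u_k,X_k,\sigma_k,\eta_k$ and $\Delta_k=\hat\theta_k-\theta_*$ be the quantities of Lemma S2 for phase $k$. Let $\mathcal F_k$ be the history through that phase. The queries of phase $k$ are fixed given $\mathcal F_{k-1}$.

Define
$$N_k=n_kM_*^{1/2}H_k^{-1}M_*^{1/2},\qquad A_k=\operatorname{tr}N_k-d.$$
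Lemma S1 gives $\operatorname{tr}N_k^{-1}\le d$. The eigenvalues of $N_k$ therefore obey $\sum(\nu_i-1)^2/\nu_i\le A_k$, and
$$A_k\ge0,\quad\det N_k\ge1,\quad\|N_k\|\le2+A_k,\quad\|N_k-I\|_F^2\le A_k(2+A_k).\tag{S2}$$

**Good events.** Let $G_k=\{\eta_j\le1/8\text{ for all }0\le j\le k\}$, with $G_{-1}$ the whole space. By Lemma S1,
$$v^\top M(\xi_0,\theta_*)^{-1}v\le\kappa d\qquad(v\in\mathcal V).\tag{S3}$$
For $k\ge1$, we have $|\Delta_{k-1}|_{\mathcal V}\le1$ on $G_{k-1}$. Then (1) and Lemma S1 give $w(v)v^\top M(\xi_{\hat\theta_{k-1}},\theta_*)^{-1}v\le e^2d$. Also $H_k\succeq(n_k-d^2)M(\xi_{\hat\theta_{k-1}},\theta_*)$. Consequently, on $G_{k-1}$,
$$\sigma_k^2\le15\kappa d/n_k\le1/d\quad(k\ge0),\qquad\operatorname{tr}N_k\le15d\quad(k\ge1).\tag{S4}$$
Lemma S2(b) yields $\mathbb P(G_{k-1}\setminus G_k)\le5^de^{-cn_k/(\kappa d)}$. For large $C_0$, summing over $k$ gives
$$\mathbb P(G_K^c)\le Ce^{-c\sqrt{T/(\kappa d)}}\le C\kappa d/T.\tag{S5}$$

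**Estimation in the oracle norm.** Let $k\ge1$. On $G_{k-1}$, Lemma S2 gives
$$\mathbb E\big[\|\Delta_k-u_k\|_{H_k}^2\mathbf 1_{G_k}\mid\mathcal F_{k-1}\big]\le C\kappa d^2/n_k\le C.\tag{S6}$$
We also have $\mathbb E[\|u_k\|_{M_*}^2\mid\mathcal F_{k-1}]=\operatorname{tr}N_k/n_k$ and $M_*\preceq\|N_k\|H_k/n_k$. Together with (S4), these imply
$$\mathbb E\big[\|\Delta_k\|_{M_*}^2\mathbf 1_{G_k}\big]\le Cd/n_k.$$

**Loss in each phase.** For $k\ge2$, put $s_k=d\sqrt\kappa\|\Delta_{k-1}\|_{M_*}$. Lemma 1, the rounding rule and the last display give
$$A_k\le C(s_k+s_k^2+d^3/n_k)\ \text{ on }G_{k-1},\qquad\mathbb E[s_k^2\mathbf 1_{G_{k-1}}]\le C\kappa d^3/n_k.\tag{S7}$$
Let $a_k=\mathbb E[A_k\mathbf 1_{G_{k-1}}]$. Then $a_1\le14d$, and $a_k\le C(\sqrt{\kappa d^3/n_k}+\kappa d^3/n_k)$ for $k\ge2$. By (S1),
$$\sum_{k=1}^Kn_ka_k\le CdTr,\qquad a_k\le C(1+2^{-k}d).\tag{S8}$$

Minkowski's determinant inequality and the arithmetic–geometric mean (AM–GM) inequality show that
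$$\mathrm{Eff}_T\ge\sum_{k=1}^K\frac{n_k}T(\det N_k)^{-1/d}\ge\sum_{k=1}^K\frac{n_k}T\Big(1-\frac{A_k}d\Big).$$
Therefore
$$\mathbb E(1-\mathrm{Eff}_T)\le\mathbb P(G_K^c)+\frac{n_0}T+\frac1{dT}\sum_{k=1}^Kn_ka_k\le Cr.\qquad\square$$

### S.1.3 Proofs of Theorem 1(b) and Corollary 1

It suffices to construct one pool for each term of $r$. For $d\le4$, the second term is at most twice the first, so the second pool is needed only for $d\ge5$.

#### The first term: choosing teachers

Put $F_\beta(u)=\beta^2\dot\mu(\beta u)$ and $u_0=B-1\ge9$. Since
$$F_{1/2}(u_0)\ge e^{-u_0/2}/16>e^{-u_0}\ge F_1(u_0),$$
there is $\beta\in(0,1/2)$ with $F_\beta(u_0)=F_1(u_0)$. Take the $d$ coordinate vectors as conversations and two teachers with rationalities $1$ and $\beta$. Draw the coordinates of $\theta_*$ independently and uniformly from $\{u_0-\eta,u_0+\eta\}$, where $\eta=\frac14\min\{1,\sqrt{\kappa d/T}\}$.

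On $[u_0-1,u_0+1]$, the derivative of $\log(F_\beta/F_1)$ is at least $\tanh4-1/2>0.49$. The better teacher for conversation $i$ is therefore determined by the sign of $\theta_{*i}-u_0$. The other teacher supplies at most $1-\eta/4$ times as much information. The oracle queries each conversation equally often, with its better teacher.

Let $T_i$ count the queries to conversation $i$, and let $W_i$ count those sent to the worse teacher. The matrix $M_*^{-1}M_T$ is diagonal, with entries $\lambda_i\le(d/T)(T_i-\eta W_i/4)$. Now $\mathrm{Eff}_T\le\mathrm{Eff}_T^{1/2}\le d^{-1}\sum\sqrt{\lambda_i}$ and $2(1-\sqrt\lambda)=1-\lambda+(1-\sqrt\lambda)^2$. Hence
$$1-\mathrm{Eff}_T\ge\frac1{2d}\sum_i\Big\{\frac{d\eta W_i}{4T}+(1-\sqrt{\lambda_i})^2\Big\}.$$
Put $m=\lceil T/(2d)\rceil$, and call $i$ *missed* if $T_i<m$ or $W_i\ge m/2$. The summand of a missed index is at least $\eta/16$.

We now apply Assouad's argument. Fix all coordinates except the $i$th. Let $E$ be the event that $T_i\ge m$ and the teacher of rationality $1$ receives at least half of the first $m$ queries to $i$. Under the plus sign, $i$ is missed on $E$. Under the minus sign, it is missed on $E^c$.

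The event $E$ is determined by the history stopped just before the $m$th label of $i$, or at time $T$ if there is no such label. Each earlier label of $i$ contributes at most $2e^2\eta^2/\kappa$ to the Kullback–Leibler divergence between the two laws, by (1). Other labels contribute nothing. The total is at most $(m-1)2e^2\eta^2/\kappa\le1/2$.

By Pinsker's inequality, $i$ is missed with probability at least $1/4$ under the prior. With probability at least $1/8$, at least $d/8$ indices are therefore missed, and then $1-\mathrm{Eff}_T\ge\eta/256$.

#### The second term: choosing conversations

**Step 1: the pool.** Let $d\ge5$, $p=\lfloor(d-1)/2\rfloor$ and $k=\lceil p/4\rceil$. There is one teacher, with rationality one. Split the coordinates into an intercept, $p$ planar blocks, and one extra coordinate if $d$ is even.

A *regular* query has intercept $1$, has $(\cos\alpha_i,\sin\alpha_i)$ in each block $i$ of a $k$-element set $S$, and is zero elsewhere. There are also $d-2p$ *anchor* queries. One is $2/(B-1)$ times the first coordinate vector. The other, if $d$ is even, is the extra coordinate vector. We allow all angles for now and discretize in Step 5.

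Draw $\omega_1,\dots,\omega_p$ independently and uniformly from the circle. Let $\theta_*$ have intercept $-(B-1)$, blocks $(\cos\omega_i,\sin\omega_i)/k$, and extra coordinate zero. For a regular query, define $c_i=\cos(\alpha_i-\omega_i)$ and $s_i=\sin(\alpha_i-\omega_i)$ on $S$, and set both to zero off $S$. Write $\mathbf c,\mathbf s$ for these vectors and $\bar c=k^{-1}\sum c_i$.

The logit of this query is $\bar c-(B-1)\in[-B,2-B]$. Its weight is $h(\bar c)$, where $h(y)=\dot\mu(B-1-y)\le e^2/\kappa$ on $[-1,1]$. The anchors have logits $-2$ and $0$ for every $\omega$. In particular, $\theta_*\in\Theta_B$.

**Step 2: the oracle design.** On $[-1,1]$ we have $0.99\le(\log h)'\le1$. The function $(2x^2-1)/\{x(1-x^2)\}$ is below $0.98$ at $x=0.8$ and above $1.1$ at $x=0.81$. Hence there is $x\in(0.8,0.81)$ at which it equals $b:=(\log h)'(x)$. Put
$$a=\frac b{2x}=\frac1{2(1-x^2)}-\frac1{2x^2}>0.6.$$

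Give each anchor mass $1/d$. Spread the remaining mass $2p/d$ uniformly over all sets $S$ and all signs, with $c_i=x$ and $s_i=\pm\sqrt{1-x^2}$ on $S$. Let $M_\omega$ be the information matrix of this design, and let $\psi(v)=w(v)v^\top M_\omega^{-1}v/d$. We claim that $\psi=1$ at the anchors and that regular queries satisfy
$$\psi(v)\le e^{-D/4}\le1-D/8,\qquad D:=\frac1k\sum_{i\in S}(c_i-x)^2\le4.\tag{S9}$$

The function $\psi$ is invariant under linear changes of coordinates that keep the weights fixed. Rotate block $i$ by $-\omega_i$, and subtract $\sum c_i/(kx)$ from the intercept. A regular query becomes $(1-\bar c/x,\mathbf c,\mathbf s)$, and the anchors do not change. The information matrix becomes block diagonal. Apart from the extra coordinate, its blocks are
$$\frac{I_0}d,\qquad\frac{2p}dh(x)x^2\Sigma,\qquad\frac{2k}dh(x)(1-x^2)I_p.$$
Here $I_0=4\dot\mu(2)/(B-1)^2$, and $\Sigma=\mathbb E\mathbf 1_S\mathbf 1_S^\top$ for a uniform $k$-subset $S$. This proves the claim for the anchors.

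By symmetry, $\mathbf 1_S^\top\Sigma^{-1}\mathbf 1_S=p$. On vectors with zero sum, $\Sigma$ acts as multiplication by $k(p-k)/\{p(p-1)\}$. With $Q=k^{-1}\sum_{i\in S}(c_i-\bar c)^2$, it follows that
$$\mathbf c^\top\Sigma^{-1}\mathbf c=p\bar c^2+\frac{p(p-1)}{p-k}Q,\qquad\|\mathbf s\|^2=k(1-\bar c^2-Q).$$
Writing $\tau=\bar c-x$, we obtain
$$\psi(v)=\frac{h(\bar c)}{h(x)}\Big[1-b\tau-\Big(a-\frac{h(x)}{I_0x^2}\Big)\tau^2-\Big(a-\frac{k-1}{2(p-k)x^2}\Big)Q\Big].$$
Since $B\ge10$, we have $h(x)/(I_0x^2)\le(B-1)^2e^{2-B}/0.26<0.11$. Also $(k-1)/(p-k)\le1/3$. Both coefficients in parentheses therefore exceed $1/4$. Finally, $D=\tau^2+Q$, and log-concavity gives $h(\bar c)/h(x)\le e^{b\tau}$. The inequality $1+y\le e^y$ now proves (S9).

**Step 3: reduction to the regular queries.** Put $m=\lceil T/16\rceil$. If the strategy makes fewer than $m$ regular queries, append fixed ones after time $T$. Let $D_j$ be the value of $D$ at the $j$th regular query. Define
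$$\epsilon_j=\Big(1+\frac{j-1}{\kappa k^2}\Big)^{-1},\qquad\Gamma=\sum_{j=1}^m\min\{D_j,\epsilon_j\},\qquad\mathcal E=\Big(\frac{\det M_T}{\det M_\omega}\Big)^{1/d}.$$
We claim that
$$1-\mathcal E\ge\Gamma/(8T).\tag{S10}$$
If nothing was appended, this follows from (S9) and the AM–GM bound $\mathcal E\le T^{-1}\sum_t\psi(v_t)$.

Otherwise, fewer than $T/16$ queries were regular. The anchors span $d-2p\le d/3$ dimensions. Thus the $2p$ smallest eigenvalues $\lambda_i$ of $M_\omega^{-1}M_T$ sum to at most $d/16$, while all of them sum to at most $d$. It follows that $\sqrt{\mathcal E}\le d^{-1}\sum\sqrt{\lambda_i}\le1/4+1/\sqrt3$, so $\mathcal E\le3/4$. Since $\Gamma\le T$, (S10) holds again.

**Step 4: no query can be too accurate.** We use a localized form of the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Draw the strategy's random seed and all anchor labels in advance. They are independent of $\omega$, and we condition on them. The $j$th regular query is then a function of the first $j-1$ regular labels.

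The likelihood of those labels is positive, smooth and periodic in $\omega$. Let $U$ be the gradient of its logarithm. Each regular logit has gradient $\mathbf s/k$, of squared norm at most $1/k$. Orthogonality of the score increments gives
$$\mathbb E\|U\|^2\le\frac{e^2(j-1)}{\kappa k}.$$

Hold the labels fixed and regard $D=D_j$ as a function of $\omega$. Set $g_i=(c_i-x)s_i$ and $Y=\epsilon_j/(\epsilon_j+D)$. Direct calculation gives $\|g\|^2\le kD$, $\nabla D=2g/k$ and $Y^2D\le\epsilon_j(1-Y)$. For $i\in S$,
$$\partial_{\omega_i}g_i=1-x^2-(c_i-x)(2c_i+x).$$
Since $1-x^2>1/3$, these relations yield
$$k^{-1}\operatorname{div}(Yg)\ge Y/3-3Y\sqrt D-2(1-Y).$$

Let $z=\mathbb E(1-Y)$. Integrate by parts on the torus for each label sequence, and sum over the sequences. By Cauchy–Schwarz,
$$\frac1k\mathbb E\operatorname{div}(Yg)=-\frac1k\mathbb E[Yg^\top U]\le e\sqrt{\frac{z\,\epsilon_j(j-1)}{\kappa k^2}}\le3\sqrt z.$$
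Also $\mathbb E[Y\sqrt D]\le\sqrt z$. Hence $(1-z)/3\le6\sqrt z+2z$, which forces $z\ge1/625$. Because $\epsilon_j(1-Y)\le\min\{D_j,\epsilon_j\}$, we conclude that $\mathbb E\Gamma\ge\sum_j\epsilon_j/625$.

**Step 5: conclusion.** We always have $\Gamma\le\sum_j\epsilon_j$. So, with probability at least $1/1250$,
$$\Gamma\ge\frac1{1250}\sum_{j=1}^m\epsilon_j\ge c\kappa k^2\log\Big(1+\frac m{\kappa k^2}\Big)\ge c\kappa d^2\log\Big(1+\frac T{\kappa d^2}\Big).$$
The last step uses $d/12\le k\le d$.

Finally, restrict the angles to a finite grid, and round the design of Step 2 to that grid. The spectrum of $M_\omega$ does not depend on $\omega$. By uniform continuity, for any $\zeta>0$ a fine enough grid has $\det M_*\ge(1+\zeta)^{-d}\det M_\omega$ for all $\omega$. Then $\mathrm{Eff}_T\le\mathcal E+\zeta$. Taking $\zeta$ small and using (S10) gives the second term. In both constructions, the supremum over $\theta_*$ is at least the prior average. $\square$

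**Proof of Corollary 1.** The condition $\mathrm{GV}_T\to1$ is equivalent to $d(1-\mathrm{Eff}_T)\to0$. By Theorem 1 and Markov's inequality, the two goals are achievable exactly when $r\to0$ and $dr\to0$, respectively. The first condition is $T/(\kappa d^2)\to\infty$. When it holds, $dr=\sqrt q+q\log(1+d/q)$ eventually, where $q=\kappa d^3/T$. For $q\le1$, the logarithm lies between $\log(1+d)$ and $\log(1+d)+\log(1/q)$. Thus $dr\to0$ if and only if $q\log(1+d)\to0$. $\square$

### S.1.4 Proof of Theorem 2

We keep the notation of Section S.1.2. Put $T'=T-n_0$, $p_k=n_k/T'$, $\epsilon=dr$ and $W=\sqrt{T'}M_*^{1/2}(\bar\theta_T-\theta_*)$. For $1\le k\le K$, define
$$Y_k=\sqrt{p_kn_k}\,M_*^{1/2}u_k\mathbf 1_{G_{k-1}},\qquad R_k=\sqrt{p_kn_k}\,M_*^{1/2}(\Delta_k-u_k)\mathbf 1_{G_k}.$$
On $G_K$ we have $W=\sum_k(Y_k+R_k)$. The $Y_k$ are martingale differences with conditional covariances $p_kN_k\mathbf 1_{G_{k-1}}$. By (S8), $\sum p_ka_k\le C\epsilon$.

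By (S2) and (S6), $\mathbb E\|R_k\|^2\le C(1+a_k)\kappa d^2/T$. Using (S8) and $K\le\log_2\{T/(\kappa d^2)\}$, we get
$$\sum_k(\mathbb E\|R_k\|^2)^{1/2}\le C(K+\sqrt d)\sqrt{\frac{\kappa d^2}T}\le C\Big(\frac{\kappa d^2}T\Big)^{1/4}+C\sqrt{\frac{\kappa d^3}T}\le C\sqrt\epsilon.\tag{S11}$$
Moreover, $\mathbb E\|\sum Y_k\|^2\le d+C\epsilon$ and $T/T'\le1+Cr$. The risk bound follows from the triangle inequality in $L^2$, with $G=G_K$.

For the normal approximation, we may assume $\epsilon\le1$. Fix a convex set $\mathcal C$. For $0\le k<K$, let
$$F_k(y)=\mathbb P\big(y+\sqrt{p_{k+1}+\dots+p_K}\,Z\in\mathcal C\big).$$
Since $p_K\ge1/2$, differentiating the Gaussian density and applying Cauchy–Schwarz gives the dimension-free bounds
$$\|\nabla F_k\|\le C,\qquad\|\nabla^2F_k\|_F\le C,\qquad|\nabla^3F_k[h,h,h]|\le C\|h\|^3.\tag{S12}$$
The second bound uses $\operatorname{Var}(Z^\top QZ)=2\|Q\|_F^2$ for symmetric $Q$.

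**The last phase.** Condition on $\mathcal F_{K-1}$ and work on $G_{K-1}$. The independent summands of $H_K^{1/2}u_K$ have total covariance $I$. Their fourth moments sum to at most $d\sigma_K^2\le\alpha^2$, where $\alpha^2:=30\kappa d^2/T\le1$. Apply Lemma S3(a), and then Lemma S3(b) with $t=\sqrt\alpha$. By (S6) and Markov's inequality, the conditional distance satisfies
$$d_{\rm c}(H_K^{1/2}\Delta_K,Z)\le Cd^{1/4}\sqrt\alpha+\mathbb P(G_K^c\mid\mathcal F_{K-1}).$$
Here $d^{1/4}\sqrt\alpha\le C\sqrt\epsilon$. By (S2), the Kullback–Leibler divergence of $N(0,N_K)$ from $N(0,I)$ is at most $A_K/2$, and $a_K\le C\epsilon$.

On $G_{K-1}$, the vector $W$ is the sum of the $\mathcal F_{K-1}$-measurable vector $\sum_{k<K}(Y_k+R_k)$ and $\sqrt{p_Kn_K}M_*^{1/2}\Delta_K$. Affine invariance of $d_{\rm c}$, Pinsker's inequality, (S5), (S11) and the gradient bound in (S12) therefore give
$$\big|\mathbb P(W\in\mathcal C)-\mathbb EF_{K-1}(Y_1+\dots+Y_{K-1})\big|\le C\sqrt\epsilon.\tag{S13}$$

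**Earlier phases.** For $1\le k<K$, we replace $Y_k$ by an independent copy of $\sqrt{p_k}Z$ in $\mathbb EF_k(Y_1+\dots+Y_k)$. The result is $\mathbb EF_{k-1}(Y_1+\dots+Y_{k-1})$.

Condition on $\mathcal F_{k-1}$. On $G_{k-1}$, write $Y_k=\sum_s\varepsilon_sh_s$, where $h_s=\sqrt{p_kn_k}M_*^{1/2}H_k^{-1}v_s$ and $s$ ranges over phase $k$. By (S2) and (S4),
$$\max_s\|h_s\|^2\le C(1+A_k)\kappa d/T,\qquad\sum_sw_s\|h_s\|^2\le15p_kd.$$
Following Lindeberg, replace the $\varepsilon_s$ one at a time by $N(0,w_s)$ variables. By Taylor's theorem and (S12), the error is at most
$$C\sum_sw_s\|h_s\|^3\le Cp_k(1+A_k)\sqrt{\kappa d^3/T}.$$
Next change the covariance from $p_kN_k$ to $p_kI$. Gaussian interpolation bounds this error by
$$\tfrac12p_k\sup\|\nabla^2F_k\|_F\|N_k-I\|_F\le Cp_k(\sqrt{A_k}+A_k).$$
Off $G_{k-1}$ we have $Y_k=0$, and the same interpolation costs at most $Cp_k\sqrt d$.

Take expectations and sum over $k$. By Jensen's inequality, (S5) and (S8), the total error is at most $C\sqrt\epsilon$. Since $F_0(0)=\mathbb P(Z\in\mathcal C)$, (S13) gives $d_{\rm c}(W,Z)\le C\sqrt\epsilon$. Finally, the total variation distance between $\sqrt{T/T'}Z$ and $Z$ is at most $C\sqrt d\,n_0/T\le C\epsilon$. $\square$

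### S.1.5 Proof of Theorem 3

In this proof, $H_t,u_t,X_t,\sigma_t,\eta_t,\Delta_t$ are the quantities of Lemma S2 for the first $t$ labels. Put $\Lambda=\log T$ and
$$\ell_t(v)=w(v)v^\top H_t^{-1}v,\qquad\ell_t^*=\max_v\ell_t(v),\qquad\lambda_t=\ell_t(v_{t+1}),$$
$$b_t=\sqrt{w_{t+1}}\,v_{t+1}^\top u_t,\qquad L_t=\log\det(tH_t^{-1}M_*)\ge0.$$
By (S3), $\sigma_t^2\le2\kappa d/t_0\le1/64$ for $t\ge t_0$. The AM–GM inequality then gives $L_{t_0}\le d\log\kappa\le d\Lambda$. Since $\det H_{t+1}=(1+\lambda_t)\det H_t$,
$$\log\frac{\det H_T}{\det H_{t_0}}\le2d\Lambda,\qquad\sum_{t=t_0}^{T-1}\lambda_t\le4d\Lambda.\tag{S14}$$

**Step 1: the score.** This step follows the recursion of Lai and Wei (1982); see Faury et al. (2020) for related logistic bounds. The Sherman–Morrison formula gives
$$X_{t+1}-X_t=\frac{2\varepsilon_{t+1}v_{t+1}^\top u_t+\varepsilon_{t+1}^2v_{t+1}^\top H_t^{-1}v_{t+1}-b_t^2}{1+\lambda_t}.$$
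This increment has conditional mean $(\lambda_t-b_t^2)/(1+\lambda_t)$ and conditional variance at most $(8b_t^2+2\lambda_t)/(1+\lambda_t)$. As $\mathbb EX_{t_0}=d$,
$$\mathbb EX_T+\mathbb E\sum_{t=t_0}^{T-1}b_t^2\le Cd\Lambda.\tag{S15}$$

While $X_t\le40d\Lambda$, we have $\eta_t\le1/8$ for large $C_0$, and the increment has modulus at most one. Use the bound $\mathbb Ee^V\le e^{\mathbb EV+\operatorname{Var}V}$, valid when $|V-\mathbb EV|\le1$. It shows that $e^{X_t/8}(\det H_t)^{-1/4}$, stopped when $X_t$ first exceeds $40d\Lambda$, is a supermartingale.

By Lemma S2(b), $X_{t_0}\le27d\Lambda$ with probability at least $1-1/T$. By Ville's inequality and (S14), the stopped process $X_t$ stays below $X_{t_0}+4d\Lambda+8\Lambda$ with probability at least $1-1/T$. Hence $G=\{\max_{t_0\le t\le T}X_t\le40d\Lambda\}$ has probability at least $1-2/T$.

**Step 2: a recursion on $G$.** The algorithm maximizes $\hat\ell_t$, which is $\ell_t$ computed with the estimated weights. By (1) and Lemma S2, the two functions agree within a factor $e^{1/2}$, so $\lambda_t\ge\ell_t^*/e$. Since $\ell_t^*$ is nonincreasing, (S14) gives, for $t\ge t_1:=2t_0$,
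$$\ell_t^*\le Cd\Lambda/t,\qquad\eta_t^2\le\kappa\ell_t^*X_t\le C\kappa d^2\Lambda^2/t.\tag{S16}$$

The relative error in the estimated weight of $v$ is at most $2|v^\top u_t|+C\eta_t^2$. It is also at most $4\eta_t\le1/2$. Put $k_t(v,v')=w(v)w(v')(v^\top H_t^{-1}v')^2$, so that $\sum_{s\le t}k_t(v,v_s)=\ell_t(v)$. Normalize the estimated information by $H_t$, and use $\|(I+E)^{-1}-I+E\|\le2\|E\|^2$ for $\|E\|\le1/2$. This yields
$$|\hat\ell_t(v)-\ell_t(v)|\le C\{E_t(v)+\ell_t^*\eta_t^2\},\qquad E_t(v):=\ell_t(v)|v^\top u_t|+\sum_{s\le t}k_t(v,v_s)|v_s^\top u_t|.$$

Let $\nu_i$ be the eigenvalues of $tH_t^{-1}M_*$, and let $\nu$ be the largest. The numbers $q_s=\int k_t(v,v_s)d\xi_*$ satisfy $q_s\le\nu\ell_t^*/t$ and $\sum_sq_s\le\ell_t^*$. Also $\int(v^\top u_t)^2d\xi_*\le\kappa\nu X_t/t$ and $\sum_{s\le t}(v_s^\top u_t)^2\le\kappa X_t$. Applying Cauchy–Schwarz to both parts of $E_t$ gives
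$$t\int E_t\,d\xi_*\le2t\ell_t^*\sqrt{\kappa\nu X_t/t}\le C\sqrt{\nu\varrho_t},\qquad\varrho_t:=\kappa d^3\Lambda^3/t.$$
On the other hand,
$$t\int\ell_t\,d\xi_*=d+L_t+\sum_if(\nu_i)\ge d+L_t+(\nu/2-1)_+.$$
The last term absorbs the dependence on $\nu$: we have $C\sqrt{\nu\varrho_t}-(\nu/2-1)_+\le C'(\sqrt{\varrho_t}+\varrho_t)$. Since $\hat\ell_t(v_{t+1})\ge\int\hat\ell_t\,d\xi_*$, we obtain
$$t\lambda_t\ge d+L_t-C\{\sqrt{\varrho_t}+\varrho_t+tE_t(v_{t+1})\}.$$

Now $L_{t+1}\le L_t+d/t-\lambda_t+\lambda_t^2/2$ and $t\lambda_t^2\le C\varrho_t$. Therefore
$$tL_{t+1}-(t-1)L_t\le C\{\sqrt{\varrho_t}+\varrho_t+tE_t(v_{t+1})\}.$$
Summing, and using $L_{t_1}\le2d\Lambda$, gives on $G$
$$(T-1)L_T\le C\sqrt{\kappa d^3T\Lambda^3}+C\kappa d^3\Lambda^4+C\sum_{t=t_1}^{T-1}tE_t(v_{t+1}).\tag{S17}$$

**Step 3: errors at the selected queries.** The Sherman–Morrison formula gives $k_t(v_{t+1},v_s)\le2\{\ell_t(v_s)-\ell_{t+1}(v_s)\}$. Summation by parts and (S16) then show that $\sum_{t=s\vee t_1}^{T-1}t\,k_t(v_{t+1},v_s)\le Cd\Lambda^2$ on $G$. Put $m_s=\max_{s\vee t_1\le t\le T}|v_s^\top u_t|$. By Cauchy–Schwarz, on $G$,
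$$\sum_ttE_t(v_{t+1})\le Cd\sqrt{\kappa T}\Big\{\Lambda\Big(\sum_tb_t^2\Big)^{1/2}+\Lambda^2\Big(\sum_sw_sm_s^2\Big)^{1/2}\Big\}.\tag{S18}$$

We bound the last sum by the Rademacher–Menshov method. Let $\mathcal D$ be the family of dyadic integer intervals $(i,j]\subseteq(t_0,T]$. For $t\ge t_1$, the interval $(t,T]$ is a disjoint union of at most $C\Lambda$ members of $\mathcal D$. Hence
$$m_s^2\le2(v_s^\top u_T)^2+C\Lambda\sum_{(i,j]\in\mathcal D,\ i\ge s}\{v_s^\top(u_j-u_i)\}^2.$$
Multiplying by $w_s$ and summing gives
$$\sum_sw_sm_s^2\le2X_T+C\Lambda\sum_{(i,j]\in\mathcal D}\|u_j-u_i\|_{H_i}^2.$$

With $g_t=\sqrt{w_{t+1}}H_{t+1}^{-1}v_{t+1}$, we have
$$u_{t+1}-u_t=g_t(\varepsilon_{t+1}/\sqrt{w_{t+1}}-b_t),\qquad g_tg_t^\top\preceq H_t^{-1}-H_{t+1}^{-1}.$$
Thus $\sum_{t\ge i}g_tg_t^\top\preceq H_i^{-1}$. Also $\|g_t\|_{H_i}^2\le\lambda_t$ for $t\ge i$. Use martingale orthogonality for the noise terms and Cauchy–Schwarz for the $b_t$ terms:
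$$\mathbb E\|u_j-u_i\|_{H_i}^2\le2\,\mathbb E\sum_{t=i}^{j-1}(\lambda_t+b_t^2).$$
Each $t$ occurs in at most $C\Lambda$ of these sums. By (S14) and (S15), $\mathbb E\sum_sw_sm_s^2\le Cd\Lambda^3$.

Substituting into (S18) and (S17) yields
$$\frac1d\mathbb E[L_T\mathbf 1_G]\le C\Lambda^{7/2}\sqrt{\frac{\kappa d}T}+C\Lambda^4\frac{\kappa d^2}T.$$
The theorem follows because $1-\mathrm{Eff}_T\le L_T/d$ and $\mathbb P(G^c)\le2/T$. $\square$

### S.1.6 Proof of Theorem 4

We return to the notation of Section S.1.2. Under the stated budget, $\gamma\sigma_K\le2$ on $G_{K-1}$. By (S5), by (S7) with Markov's inequality, and by Lemma S2(b), each of the events
$$G_K^c,\qquad G_{K-1}\cap\{s_K>1\},\qquad G_{K-1}\cap\{X_K>\gamma^2/4\}$$
has probability at most $\delta/3$.

Outside their union, $A_K\le C$, so $H_K\succeq cTM_*$ by (S2). Lemma S2(a) and (1) give $e^{-1/4}H_K\preceq\hat H\preceq e^{1/4}H_K$ and $\|\Delta_K\|_{\hat H}\le\gamma$. The objective defining $\hat\pi_T$ is then a lower bound on the value of every policy. At $\pi^*$ it falls short of the value by at most $2\gamma\|\bar\phi(\pi^*)\|_{\hat H^{-1}}$. Therefore
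$$\mathsf{SubOpt}(\hat\pi_T)\le2\gamma\|\bar\phi(\pi^*)\|_{\hat H^{-1}}\le C\gamma T^{-1/2}\|M_*^{-1/2}\bar\phi(\pi^*)\|.\qquad\square$$

## S.2 Supporting Lemmas

**Lemma S1** (Kiefer and Wolfowitz, 1960). *If $\xi$ maximizes $\det M(\xi,\theta)$, then $w_\theta(v)v^\top M(\xi,\theta)^{-1}v\le d$ for all $v\in\mathcal V$, with equality on the support of $\xi$. Some maximizer has at most $d(d+1)/2$ support points.*

The next lemma is a standard self-concordance argument in the manner of Bach (2010). We prove the form that we need.

**Lemma S2.** *For spanning queries $v_1,\dots,v_N$ and their labels, put*
$$H=\sum_sw_sv_sv_s^\top,\quad u=H^{-1}\sum_s\varepsilon_sv_s,\quad X=\|u\|_H^2,\quad\sigma^2=\max_{v\in\mathcal V}v^\top H^{-1}v,\quad\eta=\sigma\sqrt X.$$
*Let $\theta_*+\Delta$ be the MLE.*

*(a) If $\eta\le1/8$, then*
$$\|\Delta-u\|_H^2\le e^2\sum_sw_s(v_s^\top u)^4\le e^2\eta^2X.$$
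*Consequently, $|\Delta-u|_{\mathcal V}\le e\eta^2$ and $|\Delta|_{\mathcal V}\le2\eta$.*

*(b) If the queries are fixed and $\sigma\le1$, then $\mathbb E\sum_sw_s(v_s^\top u)^4\le4d\sigma^2$. Moreover, $\mathbb P(X>x^2)\le5^de^{-x^2/10}$ for $0<x\le1/\sigma$.*

*Proof.* (a) Let $\mathcal L(h)$ be the negative log-likelihood at $\theta_*+h$. On the ellipsoid $\|h\|_H\le1/\sigma$ we have $|h|_{\mathcal V}\le1$, so $\nabla^2\mathcal L\succeq H/e$. On its boundary,
$$\mathcal L(h)-\mathcal L(0)\ge\sigma^{-2}\{1/(2e)-\eta\}>0.$$
The unconstrained minimizer therefore lies inside the ellipsoid and equals $\Delta$. The ellipsoid also contains $u$, so strong convexity gives $\|\Delta-u\|_H\le e\|\nabla\mathcal L(u)\|_{H^{-1}}$.

By Taylor's theorem and $|\ddot\mu|\le\dot\mu$, we have $\nabla\mathcal L(u)=\sum_s\zeta_sv_s$ with $|\zeta_s|\le w_s(v_s^\top u)^2$. The claims follow from the projection inequality $\|\sum\zeta_sv_s\|_{H^{-1}}^2\le\sum\zeta_s^2/w_s$ and from $|h|_{\mathcal V}\le\sigma\|h\|_H$.

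(b) Put $h_s=v_s^\top H^{-1}v_s$. Independence gives
$$\mathbb E(v_s^\top u)^4\le3h_s^2+\sum_jw_j(v_s^\top H^{-1}v_j)^4\le4\sigma^2h_s,$$
and $\sum_sw_sh_s=d$. For a unit vector $a$, the variable $a^\top H^{1/2}u$ has variance one and independent centered summands bounded by $\sigma$. By Bernstein's inequality, it exceeds $x/2$ with probability at most $e^{-x^2/10}$. A union bound over a $1/2$-net of the sphere with at most $5^d$ points completes the proof. $\square$

**Lemma S3.**

*(a) (Fang and Koike, 2024; Theorem 2.1 of the arXiv version.) Let $\zeta_s$ be independent centered vectors in $\mathbb R^d$ whose covariances sum to $I_d$, and let $\alpha^2=\sum_s\mathbb E\|\zeta_s\|^4$. Then*
$$d_{\rm c}\Big(\sum_s\zeta_s,Z\Big)\le Cd^{1/4}\alpha\max\{1,|\log\alpha|\}.$$
*For $\alpha\le1$, the right side is at most $Cd^{1/4}\sqrt\alpha$.*

*(b) (Ball, 1993.) Every convex set in $\mathbb R^d$ has Gaussian surface area at most $4d^{1/4}$. Applying this to inner and outer parallel sets shows that, for any random vectors $U,U'$ and any $t>0$,*
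$$d_{\rm c}(U',Z)\le d_{\rm c}(U,Z)+Cd^{1/4}t+\mathbb P(\|U-U'\|>t).$$
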